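# Linear $Q$-Learning Can Converge Almost Surely and Diverge in $L^2$: Exact Moment Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear $Q$-learning with an $\epsilon$-softmax behavior policy and an adaptive temperature is bounded almost surely (Meyn, 2024) and in $L^2$ (Liu et al., 2025), provided that the policy is greedy enough. We show that the second guarantee cannot be extended to the regime where the first one holds. For every discount factor, we construct a finite MDP with two features on which the unmodified algorithm converges almost surely to the optimal action value function for all values of the policy parameters. Yet for a range of those parameters, its second moment tends to infinity from every nonzero initial weight. We determine the exact order above which the moments diverge, and their exact growth exponent. This critical order does not depend on the learning rate and can be any positive number. The analysis rests on a moment formula for stochastic approximations with a repelling direction of growth. The same formula shows that, where the $L^2$ guarantee does hold, its rate can be arbitrarily slower than the almost sure rate.

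## 1 Introduction

$Q$-learning with linear function approximation has been a standard example of instability in reinforcement learning since Baird (1995). Meyn (2024) showed that the behavior policy can remove this instability. Under an $\epsilon$-softmax policy with an adaptive temperature, the weights $\{w_t\}$ are ultimately bounded almost surely if $\epsilon$ is small and the inverse temperature $\kappa_0$ is large. Under the same conditions, Liu et al. (2025) bounded $\mathbb E\|w_t\|^2$ with an explicit rate. Liu et al. (2026) added almost sure and $L^p$ rates.

These results all come from one drift inequality, so they do not tell the modes of stability apart. There are good reasons to expect the modes to agree. The noise takes finitely many values, the update is Lipschitz, and the learning rates are square summable. One might therefore hope to prove the $L^2$ bound whenever the algorithm is almost surely stable, or at least whenever it converges.

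We show that this is impossible by **constructing a finite MDP on which linear $Q$-learning converges almost surely to $q_*$ while $\mathbb E\|w_t\|^2\to\infty$**. More precisely, **convergence in $L^p$ holds below an explicit order $p_*$ and fails above it, and $p_*$ can be any positive number**. Table 1 compares this example with earlier ones.

| | $Q$-learning | Finite noise | Converges a.s. | Diverges in $L^2$ |
|---|:-:|:-:|:-:|:-:|
| Baird (1995) | ✓ | ✓ | | ✓ |
| Chen et al. (2025) | | ✓ | ✓ | |
| Borkar et al. (2025) | | | ✓ | ✓ |
| Theorem 1 | ✓ | ✓ | ✓ | ✓ |

*Table 1. Counterexamples that apply to diminishing learning rates. Section 4 gives details.*

The mechanism is a competition between two exponents. Let $T_t$ be the sum of the first $t$ learning rates. The expected update has an invariant ray along which the weights grow like $e^{gT_t}$. This ray repels nearby directions at a rate $\lambda$, and the weights eventually shrink once they have turned away from it. Almost every run turns away. However, a fraction of roughly $e^{-\lambda T_t}$ of the runs is still near the ray at time $t$, and contributes $e^{(pg-\lambda)T_t}$ to the $p$-th moment. Theorem 3 makes this exact.

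The same MDP also limits the *rate* of Liu et al. (2025). For suitable parameters their drift inequality holds, and **their $L^2$ exponent is optimal up to an absolute constant, although almost every run converges faster by an arbitrarily large factor**.

## 2 Background

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $y_+\doteq\max\{y,0\}$. In the plane, $\mathbf e_\phi\doteq(\cos\phi,\sin\phi)$ and $\mathbf e_\phi^\perp\doteq\mathbf e_{\phi+\pi/2}$. A nonzero $w\in\mathbb R^2$ has polar coordinates $(\rho,\phi)$ given by $w=e^\rho\mathbf e_\phi$. Angles are taken modulo $2\pi$ and represented in $(-\pi,\pi]$. The letters $c,C$ denote positive constants that may change from line to line.

**Linear $Q$-Learning.** Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, discount factor $\gamma\in(0,1)$ and optimal action value function $q_*$. Given features $x(s,a)\in\mathbb R^d$ and a deterministic $w_0$, the algorithm samples $A_t\sim\mu_{w_t}(\cdot|S_t)$ and sets
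$$
w_{t+1}=w_t+\alpha_t\Big(R_{t+1}+\gamma\max_a x(S_{t+1},a)^\top w_t-x(S_t,A_t)^\top w_t\Big)x(S_t,A_t).
$$
We use the behavior policy of Meyn (2024) and Liu et al. (2025),
$$
\mu_w(a|s)=\frac{\epsilon}{|\mathcal A|}+(1-\epsilon)\frac{\exp(\kappa_wx(s,a)^\top w)}{\sum_{a'}\exp(\kappa_wx(s,a')^\top w)},\qquad \kappa_w=\frac{\kappa_0}{\max\{1,\|w\|\}},
$$
with $\epsilon\in(0,1]$ and $\kappa_0>0$. Let $T_t\doteq\sum_{k<t}\alpha_k$, and let $h(w)$ be the expected update direction under the stationary distribution of $\mu_w$.

Suppose the features are linearly independent and the two assumptions at the start of Section 3 hold. If $\epsilon$ is small and $\kappa_0$ exceeds a threshold that depends on the MDP, there is $\beta>0$ with
$$
\langle w,h(w)\rangle\le-\beta\|w\|^2\quad\text{for }\|w\|\ge1. \tag{1}
$$
From (1), Theorem 1 of Liu et al. (2025) derives, for small initial learning rates and large $t$,
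$$
\mathbb E\|w_t\|^2\le B_1e^{-B_2T_t}\|w_0\|^2+B_3, \tag{2}
$$
with $B_2=\beta/2$. These results serve only for comparison and are not used in our proofs.

## 3 Main Results

We keep the two assumptions of Liu et al. (2025).

**Assumption 3.1.** Under uniformly random actions, the chain $\{S_t\}$ is irreducible and aperiodic.

**Assumption LR.** $\alpha_t=\alpha/(t+t_0)^\nu$ for some $\alpha>0$, $t_0>0$ and $\nu\in(0.5,1]$.

**Theorem 1 (Moment Threshold of Linear $Q$-Learning).** *Fix $\gamma,\delta\in(0,1)$. There is a finite MDP with zero rewards that satisfies Assumption 3.1 and has two linearly independent features with $\|x(s,a)\|\le1$. There are also continuous functions $g=g(\epsilon,\kappa_0)$ and $\lambda=\lambda(\epsilon,\kappa_0)>0$. For every $\epsilon$, every $\kappa_0$, every learning rate in Assumption LR and every $w_0\ne0$, they have the following properties.*

*(1) Almost surely $w_t\to0$, so the estimated action values converge to $q_*$.*

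*(2) Suppose $g>0$ and put $p_*\doteq\lambda/g$. Then*
$$
\mathbb E\|w_t\|^p\to0\ \text{ for }0<p<p_*,\qquad \mathbb E\|w_t\|^p=e^{(pg-\lambda+o(1))T_t}\to\infty\ \text{ for }p>p_*.
$$
*If $g<0$, all moments tend to zero.*

*(3) We have $g>0$ and $p_*<\delta$ whenever $\kappa_0\le1/\delta$, regardless of $\epsilon$. The same holds whenever $\epsilon$ is close enough to $1$, regardless of $\kappa_0$.*

*(4) For each $\epsilon\le1-\delta$, the order $p_*$ takes every value in $[\delta,\infty)$ as $\kappa_0$ varies.*

The proof is in Section 5.2. On this MDP, the conclusion of Meyn (2024) needs no condition on $\epsilon$ or $\kappa_0$. By part (3), the conclusion (2) needs both conditions. When $p_*<2$, the second moment grows polynomially for $\nu=1$ and like $\exp(\Theta(t^{1-\nu}))$ for $\nu<1$. Decreasing $\alpha$ or increasing $t_0$ does not prevent this. By part (1), the average of $\|w_t\|^2$ over any fixed number of runs still tends to zero.

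With zero rewards, multiplying all features by $\varsigma>0$ is equivalent to replacing $(\kappa_0,\alpha)$ by $(\varsigma\kappa_0,\varsigma^2\alpha)$. Part (4) therefore has the following consequence.

**Corollary 1.** *For any prescribed $\gamma,\epsilon\in(0,1)$, $\kappa_0>0$ and $p_*>0$, there is a finite MDP with two features on which linear $Q$-learning converges to $q_*$ almost surely and in $L^p$ for $p<p_*$, but diverges in $L^p$ for $p>p_*$. This holds for every $w_0\ne0$ and every learning rate in Assumption LR.*

In particular, convergence in $L^2$ gives no bound on any higher moment. The next result concerns the regime where (1) holds.

**Theorem 2 (Limit on the $L^2$ Rate).** *On the MDP of Theorem 1, for each $\epsilon\le1-\delta$ there are $\kappa_0$ and $\beta>0$ such that (1) holds and, under Assumption LR:*

*(1) for every $w_0$, almost surely $\|w_t\|^2\le e^{-(\beta/\delta)T_t}$ for all large $t$;*

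*(2) any bound of the form (2), valid for all $w_0$ and all $t\ge\bar t$ with constants independent of $w_0$, has $B_2\le11\beta$.*

The proof is in Section 5.3. Thus the exponent $\beta/2$ of Liu et al. (2025) cannot be improved here by more than a factor of $22$.

**Stochastic Approximation.** Both theorems follow from a general result on an adapted process $\{w_t\}$ in $\mathbb R^2$ with $\|w_{t+1}-w_t\|\le C\alpha_t\|w_t\|$. We observe it along stopping times $0=k_0<k_1<\cdots$, called *renewal times*, whose gaps are at most $3$ and have conditional mean $2$.

At a renewal time $k$, let $\mathbb E_k$ denote conditional expectation and let $\Delta$ denote the change up to the next renewal time. For angles, $\Delta\phi$ is the representative nearest to zero. The conditions on increments below are imposed at all large renewal times with $w_k\neq0$. Their constants do not depend on $w_0$.

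**Assumption A1.** There are bounded Lipschitz functions $G,f,D$ of $(\rho,\phi)$, constant in $\rho$ on $\rho\ge0$, such that
$$
\mathbb E_k\Delta\rho=2\alpha_kG+O(\alpha_k^2),\qquad \mathbb E_k\Delta\phi=2\alpha_kf+O(\alpha_k^2),\qquad \mathbb E_k(\Delta\phi)^2=2\alpha_k^2D+O(\alpha_k^3).
$$

**Assumption A2.** There are a Lipschitz function $\lambda(\rho)$ and $\beta_0>0$ such that, uniformly in $\rho$,
$$
f\sin\phi\ge c\sin^2\phi,\qquad f=\lambda(\rho)\phi+O(\phi^2),\qquad G(\rho,\pi)\le-\beta_0.
$$

**Assumption A3.** We have $D\ge c$. Each of the events $\{\Delta\rho\ge c\alpha_k\}$, $\{\Delta\phi\ge c\alpha_k\}$ and $\{\Delta\phi\le-c\alpha_k\}$ has conditional probability at least $c$. Finally, for every integer $k$, the probability that $k$ is a renewal time and $w_k=w_0$ has a positive lower bound independent of $w_0$.

We abbreviate $g\doteq G(0,0)$ and $\lambda\doteq\lambda(0)$.

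**Theorem 3.** *Let Assumptions LR and A1–A3 hold, and let $w_0\neq0$ and $p>0$.*

*(1) Almost surely, $\limsup_t\ln\|w_t\|/T_t\le-\beta_0$.*

*(2) Suppose $\inf_\rho G(\rho,0)>0$. If $pg<\lambda$, then $\mathbb E\|w_t\|^p\to0$. If $pg\ge\lambda$, then $\ln\mathbb E\|w_t\|^p/T_t\to pg-\lambda$.*

*(3) If $g<0$, then $\mathbb E\|w_t\|^p\to0$.*

*(4) For any value of $g$ and any $\Gamma<pg-\lambda$, there is $c>0$ such that for all large $t$,*
$$
\liminf_{R\to\infty}R^{-p}\,\mathbb E\big[\|w_t\|^p\mid w_0=R\,\mathbf e_0\big]\ge ce^{\Gamma T_t}.
$$

The proof is in Section 5.1.

## 4 Related Works

The closest earlier result is an example of Borkar et al. (2025), in which a stochastic approximation converges while its second moment diverges. Their recursion is linear and is driven by a queue on an infinite state space. The divergence comes from long excursions of the queue. Our noise is finite, regenerates within three steps, and is generated by $Q$-learning itself. The moment bounds of Borkar et al. (2025) do not apply when $g>0$, because the ODE at infinity then has a divergent ray.

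Other negative results on moments are of a different kind. Srikant and Ying (2019) show that high moments can be infinite under a constant learning rate. For diminishing learning rates, Chen et al. (2025) and Agrawal et al. (2026) show that multiplicative noise rules out light tails, in settings where mean square convergence holds. For linear $Q$-learning with an adaptive temperature, Mehta and Meyn (2026) exhibit multiple equilibria inside the stable regime. To our knowledge, no earlier work separates almost sure convergence from $L^2$ boundedness for $Q$-learning on a finite MDP with diminishing learning rates.

Several ingredients are borrowed. Polar coordinates and moment exponents are classical for linear stochastic systems (Khasminskii, 1967; Arnold, 1984). Exit times from a repelling point were studied for diffusions by Kifer (1981) and Mikami (1995). Our phase portrait resembles that of $\dot z=z^2$, whose stabilization by noise is studied by Herzog and Mattingly (2015). Lemma 1 follows the escape argument of Pemantle (1990). A transition from a small feature to a large one is the usual source of instability in temporal difference methods (Tsitsiklis and Van Roy, 1996).

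## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 3

*Proof.* We first show that almost every run turns away from the direction $\phi=0$.

**Lemma 1.** *Almost surely, either $w_t=0$ eventually or $\phi_t\to\pi$.*

The proof is in Section B.1.

Consider the second case. By Assumption A1 and $\sum\alpha_t^2<\infty$, the increments of both
$$
\rho_{k_n}-\sum_{i<n}2\alpha_{k_i}G(\rho_{k_i},\phi_{k_i})\qquad\text{and}\qquad T_{k_n}-\sum_{i<n}2\alpha_{k_i}
$$
are eventually those of an $L^2$-bounded martingale, up to summable terms. Hence both sequences converge. Since $G(\rho_{k_i},\phi_{k_i})\le-\beta_0+o(1)$, part (1) follows.

The next two lemmas bound the contribution of the runs that turn away late.

**Lemma 2.** *Suppose $\inf_\rho G(\rho,0)>0$. For $p>0$ and $\theta\in(0,1)$, there is $c>0$ such that $\mathbb E\|w_t\|^p=O(e^{\Gamma T_t})$ for every $\Gamma>\max\{pg-\theta\lambda,-c\}$. If instead $g<0$, then $\sup_t\mathbb E\|w_t\|^p<\infty$ for every $p>0$.*

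The proof is in Section B.2.

**Lemma 3.** *Let $\Gamma<pg-\lambda$. If $g>0$ and $w_0\ne0$, then $\mathbb E\|w_t\|^p\ge ce^{\Gamma T_t}$ for all large $t$. The inequality in part (4) holds for any value of $g$.*

The proof is in Section B.3.

**Remark 1.** Near the ray, the natural Lyapunov function is $\|w\|^p|\phi|^{-\theta}$, which has drift rate $pg-\theta\lambda$. Lemma 2 smooths its singularity with a Gaussian whose variance matches the noise. This is possible exactly for $\theta<1$, which explains the threshold $pg=\lambda$.

Part (2) follows by taking $\theta$ close to $1$ in Lemma 2 and $\Gamma$ close to $pg-\lambda$ in Lemma 3. Part (3) follows from part (1) and the uniform integrability given by Lemma 2. Part (4) is contained in Lemma 3. ∎

### 5.2 Proof of Theorem 1

*Proof.* **The MDP.** Put
$$
\zeta\doteq\frac\delta4,\qquad \eta\doteq\frac{\gamma\zeta}{1600},\qquad u\doteq\frac{\gamma\eta}4,\qquad m\doteq\Big\lceil\frac{e^{1/\delta}}u\Big\rceil.
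$$
Let $N\ge24$ be a large integer with $N\equiv2\pmod4$, and let $\psi_j\doteq2\pi j/N$ for $j\in\mathbb Z_N$. Define
$$
b(\psi)\doteq\frac\pi2\big[(1-\zeta)\mathbf e_0+3(1+\zeta)\mathbf e_{2\psi}\big],\qquad b_j\doteq b(\psi_j).
$$
Note that $\|b(\psi)\|<10$.

There are $m$ actions, and all rewards are zero, so $q_*=0$. The states are $o$, which is the initial state, and $s_j,s_j'$ for $j\in\mathbb Z_N$. Transitions do not depend on the action.

| State | Next state | Features |
|---|---|---|
| $o$ | $o$ with probability $\frac12$; each $s_j$ with probability $\frac1{2N}$ | $0$ for all actions |
| $s_j$ | $s_j'$ | $\eta b_j$ for all actions |
| $s_j'$ | $o$ | $\mathbf e_{\psi_j}$ for action $1$; $0$ for the others |

Assumption 3.1 and the claims about the features are immediate.

The weight does not move at $o$. At $s_j$, the update direction is
$$
U_j(w)\doteq\eta b_j\big(\gamma\langle\mathbf e_{\psi_j},w\rangle_+-\eta\langle b_j,w\rangle\big).
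$$
At $s_j'$, it is $-\langle\mathbf e_{\psi_j},w\rangle\mathbf e_{\psi_j}$ if action $1$ is chosen, and zero otherwise. Action $1$ has probability $\bar\mu(\tau\cos(\psi_j-\phi))$, where
$$
\bar\mu(y)\doteq\frac\epsilon m+(1-\epsilon)\frac{e^y}{e^y+m-1},\qquad \tau\doteq\kappa_0\min\{1,e^\rho\}.
$$
Each state other than $o$ has stationary probability $1/(4N)$. Therefore
$$
h(w)=\frac1{4N}\sum_j\Big[U_j(w)-\bar\mu\big(\tau\cos(\psi_j-\phi)\big)\langle\mathbf e_{\psi_j},w\rangle\mathbf e_{\psi_j}\Big]. \tag{3}
$$

**Assumption A1.** The renewal times are the visits to $o$. Their gaps are $1$ or $3$ with equal probability. Write $w=w_k$. Since $\alpha_{k+i}=\alpha_k+O(\alpha_k^2)$ for $i\le2$, and the updates are Lipschitz and vanish at zero,
$$
\Delta w=\alpha_k\Xi+O(\alpha_k^2\|w\|).
$$
Here $\Xi=0$ if the gap is $1$. Otherwise $\Xi=U_j(w)-I\langle\mathbf e_{\psi_j},w\rangle\mathbf e_{\psi_j}$, where $I$ indicates that action $1$ is chosen at $s_j'$.

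The vector $\kappa_ww$ changes by $O(\alpha_k)$ between renewal times. Hence the probability that $I=1$ is within $O(\alpha_k)$ of its value under $\mu_w$. A Taylor expansion of the polar coordinates now gives Assumption A1 with
$$
G=\frac{\langle\mathbf e_\phi,h(w)\rangle}{\|w\|},\qquad f=\frac{\langle\mathbf e_\phi^\perp,h(w)\rangle}{\|w\|},\qquad D=\frac{\mathbb E_{\mu_w}\langle\mathbf e_\phi^\perp,\Xi\rangle^2}{2\|w\|^2}.
$$
These functions are bounded and Lipschitz, and they depend on $\rho$ only through $\tau$.

**Assumption A2.** The features were chosen so that the policy affects, up to a small error, only the radial motion. Define
$$
J(\tau)\doteq\frac1{8\pi}\int_0^{2\pi}\bar\mu(\tau\cos\psi)\cos^2\psi\,d\psi>0.
$$

**Lemma 4.** *If $N$ is large enough, depending only on $\gamma$ and $\delta$, then for all $\epsilon$ and $\tau$,*
$$
G=u(\cos\phi+E_1)-J(\tau),\qquad f=u(\zeta\sin\phi+E_2),
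$$
*where $|E_1|\le\zeta/4$ and $E_2$ is $(\zeta/4)$-Lipschitz in $\phi$.*

The proof is in Section C.1.

Reflection in the horizontal axis exchanges the indices $j$ and $-j$. Hence $f$ is odd in $\phi$, and $E_2$ vanishes at $0$ and $\pi$. It follows that $|E_2|\le\frac\zeta4\operatorname{dist}(\phi,\pi\mathbb Z)\le\frac\zeta2|\sin\phi|$, so $f\sin\phi\ge\frac{u\zeta}2\sin^2\phi$.

Since $N\equiv2\pmod4$, no $\cos\psi_j$ vanishes. Thus $f$ and $G$ are smooth in $(\epsilon,\tau,\phi)$ near $\phi=0$, including at $\tau=0$. This gives $f=\lambda(\rho)\phi+O(\phi^2)$ with $\lambda(\rho)$ Lipschitz. It also shows that $g$ and $\lambda$ are continuous in $(\epsilon,\kappa_0)$. Lemma 4 further gives
$$
\tfrac34u\zeta\le\lambda\le\tfrac54u\zeta,\qquad |g-u+J(\kappa_0)|\le\tfrac14u\zeta,\qquad G(\rho,\pi)\le-\tfrac34u. \tag{4}
$$
So Assumption A2 holds with $\beta_0=3u/4$.

**Assumption A3.** The noise can move the weight in any direction.

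**Lemma 5.** *For every $w\ne0$ and every unit vector $\mathbf n$, some $j$ satisfies $\langle\mathbf n,U_j(w)\rangle\ge\gamma\eta\|w\|/10$.*

The proof is in Section C.2.

The probability of passing through $s_j$ and then avoiding action $1$ is at least $\epsilon/(4N)$. Taking $\mathbf n=\mathbf e_\phi$ and $\mathbf n=\pm\mathbf e_\phi^\perp$ gives the three events in Assumption A3 and the lower bound on $D$. The chain stays at $o$ until time $k$ with probability $2^{-k}$, which gives the last requirement.

**Parts (1) and (2).** By (3), $G(\rho,0)$ equals a constant minus $\frac1{4N}\sum_j\bar\mu(\tau\cos\psi_j)\cos^2\psi_j$. Pair $j$ with $j+N/2$. With $m'\doteq m-1\ge1$, the function
$$
\bar\mu(y)+\bar\mu(-y)=\frac{2\epsilon}m+(1-\epsilon)\frac{2+2m'\cosh y}{1+m'^2+2m'\cosh y}
$$
is nondecreasing in $|y|$. Hence $\inf_\rho G(\rho,0)=g$, and Theorem 3 gives parts (1) and (2).

**Part (3).** We have both $\bar\mu(y)\le e^{|y|}/m$ and $\bar\mu(y)\le1/m+1-\epsilon$. Consequently $J(\kappa_0)\le u/4$ if $\kappa_0\le1/\delta$ or $\epsilon\ge1-u$. In either case (4) gives $g\ge u/2$ and $p_*\le5\zeta/2<\delta$.

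**Part (4).** For $\epsilon\le1-\delta$, dominated convergence gives
$$
\lim_{\tau\to\infty}J(\tau)\ge\frac{1-\epsilon}{16}\ge\frac\delta{16}>2u. \tag{5}
$$
So the continuous function $\kappa_0\mapsto g/\lambda$ exceeds $1/\delta$ for small $\kappa_0$ and is negative for large $\kappa_0$. It therefore takes every value in $(0,1/\delta]$. ∎

### 5.3 Proof of Theorem 2

*Proof.* The function $J$ is continuous, is at most $u/4$ for small arguments, and satisfies (5). Choose $\kappa_0$ with $J(\kappa_0)=u(1+\zeta/2)$, and put $\beta\doteq u\zeta/4$. Lemma 4 gives $G\le-\beta$ on $\rho\ge0$, which is the drift inequality (1).

Since $2\beta_0=3u/2=24\beta/\delta$, Theorem 3(1) proves the first claim.

By (4), $\lambda\le5\beta$ and $g\ge-3\beta$. Insert $w_0=R\,\mathbf e_0$ in (2), divide by $R^2$, and let $R\to\infty$. Theorem 3(4) gives $ce^{\Gamma T_t}\le B_1e^{-B_2T_t}$ for every $\Gamma<2g-\lambda$ and all large $t$. Hence $B_2\le\lambda-2g\le11\beta$. ∎

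## 6 Conclusion

For linear $Q$-learning, stability in $L^2$ does not follow from almost sure stability, or even from almost sure convergence to $q_*$. The moments can be lost at any prescribed order, and where the second moment is bounded its rate can be far slower than the rate of the runs. We have not tried to minimize the size of the MDP, and we leave open whether the moments are bounded in the borderline cases $p=p_*$ and $g=0$. A natural next step is a moment formula in higher dimensions, where the directions of growth can form invariant sets more complicated than a ray.

## References

Agrawal, S., Maguluri, S. T., and Zubeldia, M. (2026). Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999.

Arnold, L. (1984). A formula connecting sample and moment stability of linear stochastic systems. *SIAM J. Appl. Math.*

Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.

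Borkar, V., Chen, S., Devraj, A., Kontoyiannis, I., and Meyn, S. (2025). The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. *Ann. Appl. Probab.*

Chen, Z., Maguluri, S. T., and Zubeldia, M. (2025). Concentration of contractive stochastic approximation: Additive and multiplicative noise. *Ann. Appl. Probab.*

Herzog, D. P. and Mattingly, J. C. (2015). Noise-induced stabilization of planar flows I. *Electron. J. Probab.*

Khasminskii, R. Z. (1967). Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. *Theory Probab. Appl.*

Kifer, Y. (1981). The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. *Israel J. Math.*

Liu, X., Xie, Z., and Zhang, S. (2025). Linear $Q$-learning does not diverge in $L^2$: Convergence rates to a bounded set. *ICML*. arXiv:2501.19254.

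Liu, X., Xie, Z., and Zhang, S. (2026). Extensions of Robbins-Siegmund theorem with applications in reinforcement learning. *JMLR*. arXiv:2509.26442.

Mehta, P. and Meyn, S. (2026). Optimistic training and convergence of Q-learning. arXiv:2602.06146.

Meyn, S. (2024). The projected Bellman equation in reinforcement learning. *IEEE Trans. Automat. Control*.

Mikami, T. (1995). Large deviations for the first exit time on small random perturbations of dynamical systems with a hyperbolic equilibrium point. *Hokkaido Math. J.*

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.

Srikant, R. and Ying, L. (2019). Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*.

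Tsitsiklis, J. N. and Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*.

## A Auxiliary Lemmas and Notations

**Lemma 6 (Robbins and Siegmund, 1971).** *Let $z_n,x_n,y_n\ge0$ be adapted, with $\mathbb E[z_{n+1}|\mathcal F_n]\le z_n+x_n-y_n$ and $\sum x_n<\infty$ a.s. Then almost surely $z_n$ converges and $\sum y_n<\infty$.*

**Lemma 7.** *If a martingale has $M_0=0$ and $\sup_n\mathbb EM_n^2\le W$, then $\Pr(\inf_nM_n<-a)\le W/(W+a^2)$ for every $a>0$.*

*Proof.* Apply Doob's maximal inequality to $(M_n-W/a)^2$. ∎

**Lemma 8.** *Let $\theta\in(0,1)$, let $Z$ be standard normal, and put $\Psi(y,V)\doteq\mathbb E|y+\sqrt VZ|^{-\theta}$ for $V>0$. Then $\Psi$ is smooth, even in $y$, and comparable to $(y^2+V)^{-\theta/2}$. Moreover,*
$$
\Psi_V=\tfrac12\Psi_{yy},\qquad y\Psi_y+2V\Psi_V=-\theta\Psi,\qquad |\partial_y^i\partial_V^j\Psi|\le C_{ij}(y^2+V)^{-i/2-j}\,\Psi .
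$$

*Proof.* The two identities are the heat equation and Euler's identity for the scaling $(y,V)\mapsto(ay,a^2V)$. It therefore suffices to prove the estimates for $V=1$ and $j=0$.

Split $|y|^{-\theta}$ into an integrable function of compact support and a smooth function whose $i$-th derivative is $O((1+|y|)^{-\theta-i})$. After convolution with the Gaussian density, all derivatives of the first part decay faster than any power, and the second part keeps its bounds. The lower bound on $\Psi$ follows by restricting to $|Z|\le1$. ∎

Throughout, "large $k$" means beyond a deterministic threshold, and $o(1)$ terms tend to zero as $k\to\infty$ uniformly in $w_k$. The weight $0$ is absorbing, and at large times a nonzero weight stays nonzero.

Let $\hat t\le t+2$ be the first renewal time that is at least $t$. For large $t$, the norms $\|w_{\hat t}\|$ and $\|w_t\|$ agree within a factor of $2$, and $T_{\hat t}=T_t+o(1)$.

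At a renewal time $k$, define the drift $\mathcal DX\doteq\mathbb E_k[\Delta X]/(2\alpha_k)$. We have $|\Delta\rho|+|\Delta\phi|+\Delta T=O(\alpha_k)$ and $\Delta\alpha_k=O(\alpha_k^2)$. Put $\iota\doteq1/\alpha$ if $\nu=1$, and $\iota\doteq0$ otherwise. Assumption LR gives
$$
\mathcal DT=1+o(1),\qquad \mathcal D\alpha_k=-(\iota+o(1))\alpha_k. \tag{6}
$$

## B Proofs in Section 5.1

### B.1 Proof of Lemma 1

*Proof.* We work along large renewal times, on the event that the weight is nonzero. By Assumptions A1 and A2,
$$
\mathcal D\cos\phi\le-c\sin^2\phi+O(\alpha_k).
$$
Lemma 6, applied to $1+\cos\phi$, shows that $\cos\phi$ converges and that $\sum_n\alpha_{k_n}\sin^2\phi_{k_n}<\infty$. Since $\sum_n\alpha_{k_n}=\infty$, the angle tends to $0$ or to $\pi$. It remains to exclude $0$.

Condition on the history at a large renewal time $k$. Put $W\doteq\sum_{i\ge k}\alpha_i^2$ and $a\doteq c_1\sqrt W$, where $c_1$ is a small constant. Note that $\alpha_k=o(a)$ and $W=o(a)$.

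*Reaching the level $a$.* Suppose $|\phi_k|<a$. While $|\phi|<a$, the bounds $\phi f\ge0$ and $D\ge c$ give $\mathbb E_i\Delta(\phi^2)\ge c\alpha_i^2$ at each renewal time $i$. The process stopped when $|\phi|\ge a$ satisfies $|\phi|\le2a$. The sum of $\alpha_i^2$ over renewal times $i\ge k$ is at least $W/3$. Optional stopping therefore gives
$$
4a^2\ge\frac{cW}3\Pr(|\phi|\text{ never reaches }a).
$$
For small $c_1$, the level $a$ is reached with probability at least $1/2$.

*Staying away from $0$.* Start at a renewal time with $|\phi|\ge a$, and stop when $|\phi|$ is outside $(a/4,1)$. Until then $\phi$ keeps its sign, and
$$
|\phi|\ge a+M-CW,
$$
where $M$ is a martingale started at zero with second moment at most $CW$. By Lemma 7, with probability at least a constant $c_2>0$, we have $M\ge-a/2$ throughout. Since $CW<a/4$, on this event $|\phi|$ either reaches $1$ or stays above $a/4$ forever.

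Let $\mathcal E_K$ be the event that $\phi\to0$ and $|\phi|<1$ at all renewal times from $K$ on. We have shown that $\Pr(\mathcal E_K|\mathcal F_{k_n})\le1-c_2/2$ for all large $n$. By Lévy's zero-one law, $\Pr(\mathcal E_K)=0$. A union over $K$ completes the proof. ∎

### B.2 Proof of Lemma 2

*Proof.* Suppose first that $\inf_\rho G(\rho,0)>0$.

*The smoothing variance.* Let $v(\rho)\doteq D(0,0)/(2\lambda+\iota)$ for $\rho\ge0$. Extend $v$ to $\rho<0$ by solving
$$
G(\rho,0)\,v'(\rho)=(2\lambda(\rho)+\iota)\,v(\rho)-D(\rho,0). \tag{7}
$$
Then (7) holds for all $\rho$. As $\rho$ decreases, $v$ moves toward the ratio $D(\rho,0)/(2\lambda(\rho)+\iota)$, which lies between two positive constants. So $v$ lies between the same constants, and $v'$ is bounded and Lipschitz.

*The drift of $\Psi$.* Evaluate the function $\Psi$ of Lemma 8 at $y=2\sin(\phi/2)$ and $V=v(\rho)\alpha_k$. Since $\Psi$ is even in $y$, this is well defined on the circle. We have $\Delta y=O(\sqrt{\alpha_kV})$ and $\Delta V=O(\alpha_kV)$. Taylor's formula and Lemma 8 give
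$$
\Delta\Psi=\Psi_y\Delta y+\Psi_V\big((\Delta y)^2+\Delta V\big)+O(\alpha_k^{3/2})\Psi.
$$
In particular $\Delta\Psi=O(\sqrt{\alpha_k})\Psi$. By Assumption A1 and (6),
$$
\mathcal D\Psi=f\cos(\phi/2)\,\Psi_y+\alpha_k\big[D\cos^2(\phi/2)+v'G-\iota v\big]\Psi_V+o(1)\Psi. \tag{8}
$$
Here $f\cos(\phi/2)=\lambda(\rho)y+O(y^2)$. By (7), the bracket equals $2\lambda(\rho)v+O(|y|)$. Euler's identity in Lemma 8 now yields
$$
\mathcal D\Psi/\Psi=-\theta\lambda(\rho)+O(|\phi|)+o(1). \tag{9}
$$
For $|\phi|\ge\pi/2$, both $\Psi_y$ and $\Psi_V$ are $O(\Psi)$. There, (8) also gives
$$
\mathcal D\Psi/\Psi=O(\pi-|\phi|)+o(1). \tag{10}
$$

*The supermartingale.* Choose $p_1\in(0,p]$ and $c>0$ such that, for all $\rho$,
$$
p_1G(\rho,0)-\theta\lambda(\rho)\le-c\qquad\text{and}\qquad p_1\beta_0\ge c.
$$
Let $\omega$ be smooth and convex, with $\omega'=p_1$ on $\rho\le0$ and $\omega'=p$ on $\rho\ge1$. For $K>0$, define
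$$
\Phi\doteq e^{\omega(\rho)+K\cos\phi}\,\Psi,
$$
with $\Phi=0$ at $w=0$. Then $\|w\|^p\le C\Phi$, and
$$
\mathcal D\Phi/\Phi=\big(\omega'G+\mathcal D\Psi/\Psi\big)-Kf\sin\phi+o(1).
$$

Fix $\Gamma>\Gamma'>\max\{pg-\theta\lambda,-c\}$. By (9), the term in parentheses is at most $\Gamma'+o(1)$ on a neighborhood of $\phi=0$. By (10), the same holds on a neighborhood of $\phi=\pi$. These neighborhoods do not depend on $\rho$ or $K$.

Outside them, the term in parentheses is bounded and $f\sin\phi$ is bounded below by a positive constant. Also $f\sin\phi\ge0$ everywhere. A large $K$ therefore gives $\mathcal D\Phi\le(\Gamma'+o(1))\Phi$ at every $w$.

Thus $e^{-\Gamma T}\Phi$ is a supermartingale along the renewal times after some fixed time. Its initial value is bounded by a deterministic constant. Optional stopping at $\hat t$ gives $\mathbb E\|w_t\|^p=O(e^{\Gamma T_t})$.

*The case $g<0$.* Take $\Phi\doteq e^{p\rho+K\cos\phi}$. On $\rho\ge0$, the function $G$ is negative near both $\phi=0$ and $\phi=\pi$, so a large $K$ gives $\mathcal D\Phi\le-2c\Phi$ there. On $\rho<0$, both $\Phi$ and $\mathcal D\Phi$ are bounded. Hence $\mathcal D\Phi\le-2c\Phi+C$ everywhere. For a large constant $C'$, the process $e^{cT}(\Phi-C')$ is then a supermartingale along large renewal times. Stopping at $\hat t$ bounds $\mathbb E\|w_t\|^p$. ∎

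### B.3 Proof of Lemma 3

*Proof.* Fix $\xi\in(0,1/2)$. Put $\lambda_+\doteq\lambda+\xi$ and $\sigma^2\doteq D(0,0)$. It suffices to treat
$$
\Gamma\doteq pg-(1+2\xi)\lambda_+-\xi,
$$
because this tends to $pg-\lambda$ as $\xi\to0$.

*The test function.* Let $\chi(z)\doteq(1-\xi z^2)e^{-z^2/2}$, so that $\chi\le1$. On $\xi z^2\le1$, direct differentiation gives
$$
\chi''+z\chi'+(1+2\xi)\chi=2\xi(1-\xi)z^2e^{-z^2/2}\ge0,\qquad \chi-z\chi'\ge e^{-1/(2\xi)}. \tag{11}
$$

Fix the horizon $t$ and a small constant $V_*>0$. Define
$$
V_k\doteq\frac{\sigma^2\alpha_k}{2\lambda_++\iota}+V_*e^{2\lambda_+(T_k-T_t)},\qquad \vartheta_k\doteq\frac{\sigma^2\alpha_k}{2V_k}\in\Big[0,\lambda_++\frac\iota2\Big].
$$
By (6), $\mathcal DV/(2V)=\lambda_+-\vartheta+o(1)$. Put
$$
z\doteq\phi/\sqrt{V_k},\qquad X\doteq e^{p\rho}\chi(z),\qquad Y_k\doteq e^{-\Gamma T_k}V_k^{-(1+2\xi)/2}.
$$
The choice of $\Gamma$ gives
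$$
\mathcal DY/Y=-pg+\xi+(1+2\xi)\vartheta+o(1). \tag{12}
$$

*Its drift.* Consider a renewal time $k<t$ at which the weight lies in the region
$$
\mathcal R\doteq\{\rho>0,\ \xi z^2<1\}.
$$
Let $\mathrm{err}$ denote any term that is $O(\sqrt{V_*})+o(1)$, with constants independent of $t$ and $V_*$. In $\mathcal R$ we have $\phi=O(\sqrt{V_k})$. Assumptions A1 and A2 then give
$$
\Delta z=O(\sqrt{\alpha_k}),\qquad \mathcal Dz=(\vartheta-\xi)z+\mathrm{err},\qquad \frac{\mathbb E_k(\Delta z)^2}{2\alpha_k}=2\vartheta+\mathrm{err},\qquad \mathcal D\rho=g+\mathrm{err}.
$$
Expand $\chi$ to second order. The third-order remainder and the cross terms between the factors of $YX$ are $O(\alpha_k^{3/2})Ye^{p\rho}$. Using (12), we obtain
$$
\mathcal D(YX)=Ye^{p\rho}\Big[\vartheta\big(\chi''+z\chi'+(1+2\xi)\chi\big)+\xi(\chi-z\chi')+\mathrm{err}\Big].
$$
By (11), for small $V_*$ and large $k$,
$$
\mathcal D(YX)\ge0\quad\text{in }\mathcal R. \tag{13}
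$$
Neither threshold depends on $t$.

*A fixed initial weight.* Suppose $g>0$. For small $V_*$ and large $k$, we have $G\ge g/2$ in $\mathcal R$. The right side of (12) is bounded. We can therefore fix $p'>0$ so large that $\mathcal D(Ye^{-p'\rho})\le0$ in $\mathcal R$ for large $k$. Define
$$
\Phi\doteq Y\big(X-e^{-p'\rho}\big)_+.
$$
If $\Phi>0$, then $\chi(z)>0$ and $e^{p\rho}>e^{-p'\rho}$, so the weight lies in $\mathcal R$. In that case (13) gives $\mathbb E_k\Delta\Phi\ge0$. If $\Phi=0$, the same inequality is trivial. Hence $\Phi$ is a submartingale along large renewal times up to $\hat t$.

We next make $\Phi$ positive with positive probability, using Assumption A3.

1. Wait until a large renewal time at which the weight is still $w_0$.
2. Follow increments with $\Delta\rho\ge c\alpha_k$ until $\rho$ exceeds a large constant.
3. Follow increments that move $\phi$ toward $0$ by at least $c\alpha_k$, until it reaches or crosses $0$.

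The learning rates used in step 3 sum to at most $(\pi+1)/c$, so $\rho$ falls by a bounded amount in that step. The total number of steps is bounded, because $\sum\alpha_t=\infty$.

Consequently, there are a large deterministic time $k_*$ and an event of positive probability on which $k_*$ is a renewal time, $e^{p\rho}\ge4$ and $|\phi|\le C\alpha_{k_*}$. Neither depends on $t$. On this event $z=O(\sqrt{\alpha_{k_*}})$, so $\chi(z)\ge1/2$. For $t>k_*$ we also have $V_{k_*}\le1$, and hence $\Phi_{k_*}\ge e^{-\Gamma T_{k_*}}$.

Since $V_{\hat t}\ge V_*$, we have $\Phi_{\hat t}\le Ce^{-\Gamma T_t}\|w_t\|^p$. Optional stopping yields $\mathbb E\|w_t\|^p\ge ce^{\Gamma T_t}$.

*Large initial weights.* Now let $g$ be arbitrary and $w_0=R\,\mathbf e_0$. Fix a large $k_*$. With probability bounded below independently of $R$, it is a renewal time and $w_{k_*}=w_0$, so that $X_{k_*}=R^p$.

On this event, if $R$ is large enough depending on $t$, then $\rho>0$ at all times from $k_*$ to $t+2$. By (13), $YX_+$ is then a submartingale along the renewal times from $k_*$ to $\hat t$. Optional stopping gives $\mathbb E\|w_t\|^p\ge cR^pe^{\Gamma T_t}$, with $c$ independent of $R$ and $t$. ∎

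## C Proofs in Section 5.2

### C.1 Proof of Lemma 4

*Proof.* Put $\ell_\tau(y)\doteq y\bar\mu(\tau y)$ and
$$
Q(\psi,\phi)\doteq\gamma\eta\,b(\psi)\big(\cos(\psi-\phi)\big)_+-\ell_\tau\big(\cos(\psi-\phi)\big)\mathbf e_\psi.
$$
By (3),
$$
\frac{4h(w)}{\|w\|}=\frac1N\sum_jQ(\psi_j,\phi)-\frac{\eta^2}N\sum_jb_j\langle b_j,\mathbf e_\phi\rangle.
$$
The last term and its derivative in $\phi$ have norm at most $100\eta^2=\gamma\eta\zeta/16$.

The function $\ell_1'$ is bounded and has finite total variation on $\mathbb R$, with bounds depending only on $m$. Since $\ell_\tau'(y)=\ell_1'(\tau y)$, the same bounds hold for every $\tau$. The cosine has two monotone pieces on the circle. Therefore $Q$ and $\partial_\phi Q$ have total variation in $\psi$ at most a constant $C_m$, uniformly in $\epsilon$, $\tau$ and $\phi$.

Replacing $\frac1N\sum_j$ by $\frac1{2\pi}\int d\psi$ thus changes the first term by at most $C_m/N$. The same is true of its derivative, for all but finitely many $\phi$. Choose $N$ with $C_m/N\le\gamma\eta\zeta/16$.

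To evaluate the integral, use
$$
\frac1{2\pi}\int_0^{2\pi}\big(\cos(\psi-\phi)\big)_+d\psi=\frac1\pi,\qquad \frac1{2\pi}\int_0^{2\pi}\mathbf e_{2\psi}\big(\cos(\psi-\phi)\big)_+d\psi=\frac{\mathbf e_{2\phi}}{3\pi}.
$$
The term containing $\ell_\tau$ integrates to a multiple of $\mathbf e_\phi$, by symmetry about $\psi=\phi$. Hence
$$
\begin{aligned}
\frac1{2\pi}\int_0^{2\pi}Q\,d\psi&=\gamma\eta\Big[\frac{1-\zeta}2\mathbf e_0+\frac{1+\zeta}2\mathbf e_{2\phi}\Big]-4J(\tau)\mathbf e_\phi\\
&=\gamma\eta\big[\cos\phi\,\mathbf e_\phi+\zeta\sin\phi\,\mathbf e_\phi^\perp\big]-4J(\tau)\mathbf e_\phi.
\end{aligned}
$$
We conclude that
$$
\frac{h(w)}{\|w\|}=u\big[\cos\phi\,\mathbf e_\phi+\zeta\sin\phi\,\mathbf e_\phi^\perp+E\big]-J(\tau)\mathbf e_\phi,
$$
where $\|E\|\le\zeta/8$ and $E$ is $(\zeta/8)$-Lipschitz in $\phi$. The lemma follows with $E_1=\langle\mathbf e_\phi,E\rangle$ and $E_2=\langle\mathbf e_\phi^\perp,E\rangle$. ∎

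### C.2 Proof of Lemma 5

*Proof.* As $\psi$ ranges over the arc $|\psi-\phi|\le5\pi/12$, the vector $\mathbf e_{2\psi}$ covers all of the circle except an arc of length $\pi/3$. So it comes within angle $\pi/6$ of $\mathbf n$. Since $N\ge24$, some grid point $\psi_j$ in the first arc has $\mathbf e_{2\psi_j}$ within angle $\pi/6+4\pi/N\le\pi/3$ of $\mathbf n$. For this $j$,
$$
\langle\mathbf n,b_j\rangle\ge\frac\pi2\Big(\frac32-1\Big)=\frac\pi4,
$$
and
$$
\gamma\langle\mathbf e_{\psi_j},w\rangle_+-\eta\langle b_j,w\rangle\ge\Big(\gamma\cos\frac{5\pi}{12}-10\eta\Big)\|w\|\ge\frac\gamma5\|w\|.
$$
Multiplying gives $\langle\mathbf n,U_j(w)\rangle\ge\frac\pi{20}\gamma\eta\|w\|\ge\gamma\eta\|w\|/10$. ∎
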